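\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bA}{\bm A}
\newcommand{\bB}{\bm B}
\newcommand{\bC}{\bm C}
\newcommand{\bD}{\bm D}
\newcommand{\bG}{\bm G}
\newcommand{\bH}{\bm H}
\newcommand{\bI}{\bm I}
\newcommand{\bJ}{\bm J}
\newcommand{\bK}{\bm K}
\newcommand{\be}{\bm e}
\newcommand{\bs}{\bm s}
\newcommand{\bu}{\bm u}
\newcommand{\bv}{\bm v}
\newcommand{\bw}{\bm w}
\newcommand{\bx}{\bm x}
\newcommand{\by}{\bm y}
\newcommand{\bz}{\bm z}
\newcommand{\bSig}{\bm\Sigma}
\newcommand{\bGam}{\bm\Gamma}
\newcommand{\cV}{\mathcal V}
\newcommand{\cF}{\mathcal F}
\newcommand{\hT}{\widehat T_n}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}
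\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\Large\bf A short proof of asymptotic normality\\[1mm]
for the extended cross-data-matrix estimator}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Yata and Aoshima proved that the extended cross-data-matrix (ECDM) estimator of the
squared Frobenius norm of a cross-covariance matrix is asymptotically normal in high
dimensions. We give a short, self-contained proof under the same assumptions. One
orthogonality argument reduces the estimator to a sum of inner products of independent
vectors. Leaving out one vector then gives the differential equation of the normal
characteristic function. The proof needs no martingale limit theorem and no
enumeration of eighth-order moments. It also gives a finite-sample bound in Wasserstein
distance, and it recovers the consistency of the estimator and the asymptotic size and
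power of the associated test.\\[2mm]
{\small\textbf{Keywords:} Correlation test; Cross-data-matrix methodology;
Kronecker product; Large $p$, small $n$; Stein's method}
\end{abstract}

\section{Introduction}

Let $\bx_1,\dots,\bx_n$, $n\ge4$, be i.i.d.\ random vectors in $\mathbb R^p$, where $p$
may be much larger than $n$. Divide each of them into two blocks,
$\bx_j=(\bx_{1j}^T,\bx_{2j}^T)^T$, of dimensions $p_1,p_2\ge1$. Write
$\bSig_l=\Var(\bx_{lj})\ne\bm O$ for $l=1,2$, and
$\bSig_*=\operatorname{Cov}(\bx_{1j},\bx_{2j})$. With $\Delta=\|\bSig_*\|_F^2$, the
question of whether the blocks are correlated is the testing problem
\begin{equation}
H_0:\Delta=0\quad\mbox{vs.}\quad H_1:\Delta>0.\label{eq:test}
\end{equation}

Srivastava and Reid \cite{SR} and Hyodo et al.\ \cite{HNP} studied such problems for
Gaussian data. Li and Chen \cite{LC} estimated $\Delta$ by U-statistics in a two-sample
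problem with finite eighth moments. Yata and Aoshima \cite{YA13} introduced the
{\it extended cross-data-matrix (ECDM) methodology}, and in \cite{YA} they used it to
construct an unbiased estimator $\hT$ of $\Delta$. Their main result, Theorem 3.2 of
\cite{YA}, states that $\hT$ is asymptotically normal. It allows $p_1$ or $p_2$ to stay
fixed, and it needs only four moments of each latent coordinate. See Ishii et al.\
\cite{IYA} for related tests of other covariance structures.

The proof in \cite{YA}, the only one known to us, has three parts. It expands
$\Var(\hT)$ by evaluating the covariance of two summands for each pattern of overlap. It
bounds two mixed fourth moments of a quartic kernel by sorting monomials into classes.
Finally, it verifies the conditions of the martingale central limit theorem of McLeish
\cite{Mc}. General limit theorems for degenerate U-statistics could replace the third
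part; see Hall \cite{Hall}, de Jong \cite{dJ} and D\"obler and Peccati \cite{DP}, and, for
non-normal limits, Huang et al.\ \cite{HLDG} and Cai and Hu \cite{CH}. They leave the
reduction of $\hT$ to a U-statistic and the moment bounds still to be done.

We simplify all three parts. First, we expand $\hT$ in the original observations.
Its terms are then almost all orthogonal, and the sample splitting affects only scalar
weights. Second, we write the kernel as an inner product of Kronecker products. The
spectral assumption then enters through a single line, (\ref{eq:K}), and the only fourth
moment to be bounded is that of a linear function of one vector. Third, by symmetry,
it suffices to leave out one observation and apply Taylor's formula once.

The leading term that we use is the one identified in \cite{YA}. The tools are classical:
the orthogonality argument is due to Hoeffding \cite{Hoe}, the fourth-moment induction
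is the usual proof of Bonami's lemma \cite{Bon} (see O'Donnell \cite[Section 9.1]{OD}),
and the last step is the method of Stein \cite{St} in the characteristic-function form
of Tikhomirov \cite{Tik}. Our contribution is to combine them so that the moment
calculations become unnecessary. We prove each in the form required, and use no lemma
of \cite{YA}.

Section 2 lists the assumptions. Section 3 defines the estimator and states the
theorem, together with the two lemmas that give it. Section 4 treats the test of
(\ref{eq:test}). All proofs are in the Appendix.

\section{Assumptions}

The model and the labels of the assumptions are those of \cite{YA}. Let
\[
\bx_{lj}=\bGam_l\bw_j+\bm\mu_l,\qquad l=1,2;\ j=1,\dots,n,
\]
where $\bGam_l=(\bm\gamma_{l1},\dots,\bm\gamma_{lq})$ is a $p_l\times q$ matrix and the
$\bw_j=(w_{1j},\dots,w_{qj})^T$ are i.i.d.\ with mean zero and covariance matrix $\bI$.
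Thus $\bSig_l=\bGam_l\bGam_l^T$ and $\bSig_*=\bGam_1\bGam_2^T$. The variances
$M_r=\Var(w_{rj}^2)$ are bounded by a constant $M$, and we may take $M\ge2$. There are
two moment conditions, of which the second implies the first.
\begin{description}
\item[(A-i)] $E(w_{rj}^2w_{sj}^2)=1$ and $E(w_{rj}w_{sj}w_{tj}w_{uj})=0$ whenever
$r\notin\{s,t,u\}$.
\item[(A-ii)] $E(\prod_{i=1}^v w_{r_ij}^{\alpha_i})=\prod_{i=1}^vE(w_{r_ij}^{\alpha_i})$
whenever $r_1,\dots,r_v$ are distinct, $\alpha_i\in\{1,2,3,4\}$ and
$\sum_i\alpha_i\le8$.
\end{description}
Limits are taken as $m=\min\{p,n\}\to\infty$. Put
$\Psi=\tr(\bSig_1^2)\tr(\bSig_2^2)$. The remaining conditions are as follows.
\begin{description}
\item[(A-iii)] $\min_{l=1,2}\tr(\bSig_l^4)/\tr(\bSig_l^2)^2\to0$.
\item[(A-iv)] $\Psi/(n^2\Delta^2)\to0$.
\item[(A-v)] $\limsup n^2\Delta^2/\Psi<\infty$.
\end{description}
Let $\|\cdot\|$ denote the Euclidean or the operator norm, and define
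\[
\theta=\min_{l=1,2}\frac{\|\bSig_l\|}{\|\bSig_l\|_F},\qquad
\rho=\frac{\Delta}{\Psi^{1/2}},\qquad
\delta=\frac{(2\Psi)^{1/2}}{n}.
\]
Both $\theta$ and the RV-coefficient $\rho$ lie in $[0,1]$. The minimum in (A-iii) lies
between $\theta^4$ and $\theta^2$, so (A-iii) means that $\theta\to0$. Likewise, (A-iv)
means that $n\rho\to\infty$, and (A-v) that $n\rho$ stays bounded. The constants in
$O(\cdot)$ below depend only on $M$.

\begin{rem}
In \cite{YA} the bound on $M_r$ is written as $\limsup_{p\to\infty}M_r<\infty$ for all
$r$, and it is used uniformly in $r$. This reading is necessary. Let $\bx_j=\bw_j$ and
$p_1=1$, with independent coordinates such that $w_{rj}=\pm r$ with probability
$1/(2r^2)$ each and $w_{rj}=0$ otherwise. Then (A-ii), (A-iii) and (A-v) hold. For fixed
$n$, the Borel--Cantelli lemma shows that the estimator $\hT$ below is eventually
constant in $p$, whereas $\delta\to\infty$. So $\hT/\delta\to0$ in probability if $p$
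grows fast enough with $n$.
\end{rem}

\section{ECDM methodology}

\subsection{The estimator}

Place $1,\dots,n$ on a circle. For $i<j$, let $\cV_{ij}$ be the arc of
$\lceil n/2\rceil$ consecutive indices ending at $\lfloor(i+j)/2\rfloor$, and let
$\cV_{ji}$ be its complement. These are the sets $\bm V_{n(1)(i+j)}$ and
$\bm V_{n(2)(i+j)}$ of \cite{YA}. We need only that, for all $i\ne j$,
\begin{equation}
i\in\cV_{ij},\qquad \cV_{ij}\cap\cV_{ji}=\emptyset,\qquad
\#\cV_{ij}\ge\lfloor n/2\rfloor.\label{eq:split}
\end{equation}
With $k=\#\cV_{ij}$, put
\[
\widetilde{\bx}_{l,ij}=\Big(\frac{k}{k-1}\Big)^{1/2}
\Big(\bx_{li}-\frac1k\sum_{a\in\cV_{ij}}\bx_{la}\Big),\qquad l=1,2.
\]
The ECDM estimator is
\begin{equation}
\hT=\frac1{n(n-1)}\sum_{i\ne j}
(\widetilde{\bx}_{1,ij}^T\widetilde{\bx}_{1,ji})
(\widetilde{\bx}_{2,ij}^T\widetilde{\bx}_{2,ji}).\label{eq:T}
\end{equation}
For $i<j$, the summand equals $u_n\widehat\Delta_{ij}$ in the notation of \cite{YA}.

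\subsection{Asymptotic properties of $\hT$}

We compare $Z_n=(\hT-\Delta)/\delta$ with
\[
L_n=\frac{1}{n(n-1)\delta}\sum_{i\ne j}\by_i^T\by_j,\qquad\mbox{where}\quad
\by_j=\sum_{r\ne s}w_{rj}w_{sj}\,\bm\gamma_{1r}\otimes\bm\gamma_{2s}.
\]

\begin{lem}\label{lem:red}
Assume (A-i). Then $E(\hT)=\Delta$,
\[
E\{(Z_n-L_n)^2\}=O(n^{-1}+\theta^2+n\theta\rho)\quad\mbox{and}\quad
E(L_n^2)=1+O(n^{-1}+\theta+\rho).
\]
\end{lem}

The next lemma says that $L_n$ nearly satisfies Gaussian integration by parts.

\begin{lem}\label{lem:stein}
Assume (A-ii). Let $f:\mathbb R\to\mathbb C$ have a derivative that is bounded by
$\kappa$ and $\kappa$-Lipschitz. Then
\[
|E\{L_nf(L_n)-f'(L_n)\}|=\kappa\,O(n^{-1/2}+\theta+\rho).
\]
\end{lem}

Taking $f(x)=e^{\mathrm itx}$ gives the main theorem.

\begin{thm}[Yata and Aoshima {\cite[Theorem 3.2]{YA}}]\label{thm:main}
Assume (A-ii), (A-iii) and (A-v). As $m\to\infty$, we have $\Var(\hT)/\delta^2\to1$ and
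\[
\frac{\hT-\Delta}{\sqrt{\Var(\hT)}}=\frac{\hT-\Delta}{\delta}+o_P(1)\Rightarrow N(0,1),
\]
where $\Rightarrow$ stands for convergence in distribution.
\end{thm}

Another choice of $f$ gives a rate. Let $N$ be a standard normal variable.

\begin{cor}\label{cor:rate}
Assume (A-ii). For all $n\ge4$, all dimensions and every $1$-Lipschitz function $h$,
\[
|Eh(Z_n)-Eh(N)|=O(\varepsilon),\qquad\mbox{where}\quad
\varepsilon=n^{-1/2}+\theta+\rho+(n\theta\rho)^{1/2}.
\]
\end{cor}

\begin{rem}
The proof of Theorem \ref{thm:main} uses (A-iii) and (A-v) only through
$\varepsilon\to0$. Hence (A-v) may be weakened to $\rho\to0$ and $n\theta\rho\to0$.
\end{rem}

\subsection{Consistency and estimation of $\delta$}

Let $W_{ln}$ be the statistic (\ref{eq:T}) with both blocks taken to be $\bx_{lj}$. It
estimates $\tr(\bSig_l^2)$. Put $\widehat\delta=(2W_{1n}W_{2n})^{1/2}/n$. The following
contains Theorem 3.1 and Corollary 3.1 of \cite{YA}.

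\begin{cor}\label{cor:cons}
Under (A-i), $\widehat\delta/\delta=1+o_P(1)$. Under (A-i) and (A-iv),
$\hT/\Delta=1+o_P(1)$. Under (A-ii), (A-iii) and (A-v),
$(\hT-\Delta)/\widehat\delta\Rightarrow N(0,1)$.
\end{cor}

\section{Test of high-dimensional correlations}

Let $\Phi$ be the standard normal distribution function, fix $\alpha\in(0,1/2)$, and let
$z_\alpha=\Phi^{-1}(1-\alpha)$. The test of (\ref{eq:test}) proposed in \cite{YA} rejects
$H_0$ when $\hT/\widehat\delta>z_\alpha$. We recover Theorem 4.1 of that paper.

\begin{cor}\label{cor:test}
Assume (A-ii) and (A-iii). As $m\to\infty$,
\[
P(\hT/\widehat\delta>z_\alpha)-\Phi(\Delta/\delta-z_\alpha)\to0.
\]
In particular, the size of the test tends to $\alpha$.
\end{cor}

\appendix
\section{Proofs}

Shifting or rescaling a block does not change $Z_n$, $L_n$, $\theta$ or $\rho$. So we
take $\bm\mu_l=\bm0$ and $\|\bSig_l\|_F=1$ for $l=1,2$, which gives $\Delta=\rho$ and
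$\delta=\sqrt2/n$. The matrix $\bA_l=\bGam_l^T\bGam_l$ has the same nonzero eigenvalues
as $\bSig_l$. Thus $\|\bA_l\|_F=1$ and $\min_l\|\bA_l\|=\theta$. Also,
$\tr(\bA_1\bA_2)=\rho$.

Let $\bG=\bGam_1\otimes\bGam_2$ and $\bK=\bG^T\bG=\bA_1\otimes\bA_2$. Let
$\be_1,\dots,\be_q$ be the standard basis of $\mathbb R^q$, let $\bD$ be the orthogonal
projection onto the span of the vectors $\be_r\otimes\be_r$, and define $\bJ$ by
$\bJ(\be_r\otimes\be_s)=\be_s\otimes\be_r$. Then
\begin{equation}
\|\bK\|_F=1,\qquad\|\bK\|\le\theta,\qquad
\|\bD\bK\|_F^2=\|\bK\bD\|_F^2=\sum_r\|\bA_1\be_r\|^2\|\bA_2\be_r\|^2\le\theta^2.
\label{eq:K}
\end{equation}

For $1\le a,b\le n$, let $\bz_{ab}=\bw_a\otimes\bw_b-E(\bw_a\otimes\bw_b)$. If $a\ne b$,
then $\Var(\bz_{ab})=\bI$. By (A-i), the variables $w_{ra}w_{sa}$ $(r<s)$ and $w_{ra}^2-1$
are mutually uncorrelated, so
$\Var(\bu^T\bz_{aa})=\sum_{r<s}(u_{rs}+u_{sr})^2+\sum_rM_ru_{rr}^2$. Therefore
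\begin{equation}
\Var(\bz_{ab})\le M\bI\quad\mbox{for all }a,b,\label{eq:z}
\end{equation}
and $\by_a=\bG(\bI-\bD)\bz_{aa}$ has mean zero and covariance matrix
\[
\bC=\bG(\bI+\bJ-2\bD)\bG^T.
\]
For symmetric $\bB$ we have $\|\bG\bB\bG^T\|_F^2=\tr(\bB\bK\bB\bK)$. This equals $1$ for
$\bB=\bI$. It equals $\rho^2$ for $\bB=\bJ$, because $\bJ\bK\bJ=\bA_2\otimes\bA_1$. It is
at most $\theta^2$ for $\bB=\bD$, by (\ref{eq:K}). The triangle inequality gives
$|\,\|\bC\|_F-1|\le\rho+2\theta$. Since also $\bm O\le\bC\le2\bG\bG^T$, we obtain
\begin{equation}
\tr(\bC^2)=1+O(\theta+\rho)\quad\mbox{and}\quad\|\bC\|\le2\theta.\label{eq:C}
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:red}]
Let $I_{ab}$ be $1$ if $a=b$ and $0$ otherwise. Write
$\widetilde{\bx}_{l,ij}=\sum_a\beta^{ij}_a\bx_{la}$. With $k=\#\cV_{ij}$, the weight
$\beta^{ij}_a$ is $(1-1/k)^{1/2}$ at $a=i$, is $-\{k(k-1)\}^{-1/2}$ on the rest of
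$\cV_{ij}$, and is zero elsewhere. Hence
\begin{equation}
\sum_a(\beta^{ij}_a)^2=1\quad\mbox{and}\quad
|\beta^{ij}_a-I_{ia}|\le\frac1{k-1}\le\frac5n.\label{eq:beta}
\end{equation}
Let $\bm\sigma=E(\bx_{1a}\otimes\bx_{2a})$, so that $\|\bm\sigma\|^2=\Delta$. By the first
part of (\ref{eq:beta}),
\[
\widetilde{\bx}_{1,ij}\otimes\widetilde{\bx}_{2,ij}
=\bm\sigma+\bG\sum_{a,b}\beta^{ij}_a\beta^{ij}_b\bz_{ab}.
\]
The summand of (\ref{eq:T}) is the inner product of this vector with the one for
$(j,i)$. Put
\[
g_{ab}=\sum_{i\ne j}\beta^{ij}_a\beta^{ij}_b,\qquad
h_{abcd}=\sum_{i\ne j}\beta^{ij}_a\beta^{ij}_b\beta^{ji}_c\beta^{ji}_d.
\]
By (\ref{eq:split}), $h_{abcd}=0$ unless $\{a,b\}\cap\{c,d\}=\emptyset$. Let $\sum^*$
denote summation over the quadruples with this property. We also have
$\by_a^T\by_c=\bz_{aa}^T(\bK-\bH)\bz_{cc}$, where $\bH=\bD\bK+(\bI-\bD)\bK\bD$. It follows
that
\begin{align}
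\sqrt2(n-1)(Z_n-L_n)
={}&2\sum_{a,b}g_{ab}\,\bm\sigma^T\bG\bz_{ab}
+{\sum}^*(h_{abcd}-I_{ab}I_{cd})\,\bz_{ab}^T\bK\bz_{cd}\notag\\
&+\sum_{a\ne c}\bz_{aa}^T\bH\bz_{cc}.\label{eq:exp}
\end{align}

Each summand in (\ref{eq:exp}) vanishes when any one of the $\bw$'s occurring in it is
integrated out. So $E(Z_n)=E(L_n)=0$, and two summands are uncorrelated unless they
involve the same set of observations. In each of the three sums, at most $4!$ summands
share such a set. The second moment of each sum is therefore at most $24$ times the sum
of the second moments of its summands. By (\ref{eq:K}), (\ref{eq:z}) and the independence
of $\bz_{ab}$ and $\bz_{cd}$,
\begin{equation}
E\{(\bm\sigma^T\bG\bz_{ab})^2\}\le M\theta\rho,\qquad
E\{(\bz_{ab}^T\bB\bz_{cd})^2\}\le M^2\|\bB\|_F^2\label{eq:terms}
\end{equation}
for any matrix $\bB$. Here $\|\bK\|_F=1$ and $\|\bH\|_F\le2\theta$.

It remains to bound the scalar coefficients. By (\ref{eq:beta}),
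\[
|\beta^{ij}_a\beta^{ij}_b-I_{ia}I_{ib}|\le5(I_{ia}+I_{ib})/n+25/n^2.
\]
The right side does not depend on $j$, and its sum over $i$ is $\eta=35/n$. Since
$\sum_iI_{ia}I_{ib}=I_{ab}$, we get, for $\{a,b\}\cap\{c,d\}=\emptyset$ in the second
inequality,
\[
|g_{ab}|\le n(I_{ab}+\eta),\qquad
|h_{abcd}-I_{ab}I_{cd}|\le\eta I_{ab}+\eta I_{cd}+\eta^2.
\]
Thus $\sum g_{ab}^2=O(n^3)$ and
$\sum^*(h_{abcd}-I_{ab}I_{cd})^2=O(n^3\eta^2+n^4\eta^4)=O(n)$. By (\ref{eq:terms}), the
three sums in (\ref{eq:exp}) have second moments $O(n^3\theta\rho)$, $O(n)$ and
$O(n^2\theta^2)$. Dividing by $2(n-1)^2$ gives the bound on $Z_n-L_n$.

Finally, the terms of $L_n=\sqrt2(n-1)^{-1}\sum_{a<c}\by_a^T\by_c$ are uncorrelated. So
$E(L_n^2)=n\tr(\bC^2)/(n-1)$, and (\ref{eq:C}) completes the proof.
\end{proof}

Assumption (A-ii) is used only through the following case of Bonami's lemma. We write
$\|X\|_r=(E|X|^r)^{1/r}$.

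\begin{lem}\label{lem:bon}
Under (A-ii), $\|\bu^T\by_1\|_4^2\le4M^2\,\bu^T\bC\bu$ for every nonrandom vector $\bu$.
\end{lem}

\begin{proof}
Write $w_r=w_{r1}$. Then $\bu^T\by_1=F=\sum_{r<s}\xi_{rs}w_rw_s$ for some numbers
$\xi_{rs}$, and $\bu^T\bC\bu=\sum_{r<s}\xi_{rs}^2$. Every monomial of $F^4$ has degree $8$
and exponents at most $4$. By (A-ii), we may therefore compute $E(F^4)$ as if the $w_r$
were independent.

Let $X$ and $Y$ have finite fourth moments, and let $w=w_r$ be independent of $(X,Y)$.
Expand $(X+wY)^4$ and use $4X(wY)^3\le2X^2(wY)^2+2(wY)^4$. Since $E(w)=0$,
$E(w^4)\le M+1$ and $M\ge2$, we get
\[
E\{(X+wY)^4\}\le E(X^4)+8E(X^2Y^2)+3(M+1)E(Y^4)\le(\|X\|_4^2+2M\|Y\|_4^2)^2.
\]
That is, $\|X+wY\|_4^2\le\|X\|_4^2+2M\|Y\|_4^2$. Apply this term by term, first to
$F=\sum_sw_sY_s$ and then to each $Y_s=\sum_{r<s}\xi_{rs}w_r$. The result is
$\|F\|_4^2\le2M\sum_s\|Y_s\|_4^2\le4M^2\sum_{r<s}\xi_{rs}^2$.
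\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:stein}]
Let $\bs=\by_1+\dots+\by_{n-1}$, and let $\cF$ be the $\sigma$-field generated by
$\bw_1,\dots,\bw_{n-1}$. Write $L_n=L'+X$, where $X=\sqrt2\,\by_n^T\bs/(n-1)$ and $L'$ is
$\cF$-measurable. Then $E(X\mid\cF)=0$. Put
\[
Q=\frac n2E(X^2\mid\cF)=\frac{n}{(n-1)^2}\,\bs^T\bC\bs,
\]
so that $E(Q)=n\tr(\bC^2)/(n-1)$. If $\bC=\sum_k\lambda_k\bu_k\bu_k^T$ is a spectral
decomposition, Minkowski's inequality and Lemma \ref{lem:bon} give
\[
\|\by_1^T\bC\by_1\|_2\le\sum_k\lambda_k\|\bu_k^T\by_1\|_4^2\le4M^2\tr(\bC^2)=O(1).
\]
The variables $\by_a^T\bC\by_c$, $a\le c$, are mutually uncorrelated, and
$\tr(\bC^4)\le\|\bC\|^2\tr(\bC^2)$. So, by (\ref{eq:C}),
\[
\Var(\bs^T\bC\bs)=(n-1)\Var(\by_1^T\bC\by_1)+2(n-1)(n-2)\tr(\bC^4)=O(n+n^2\theta^2).
\]
Hence $\|Q-1\|_2=O(n^{-1/2}+\theta+\rho)$, and in particular $E(Q^2)=O(1)$. Applying
Lemma \ref{lem:bon} conditionally on $\cF$, we also get
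$E(X^4)\le16M^4E\{(2Q/n)^2\}=O(n^{-2})$.

The sum $L_n$ has $n(n-1)/2$ terms, of which $X$ contains $n-1$. By symmetry and
Taylor's formula at $L'$,
\[
E\{L_nf(L_n)\}=\frac n2E\{Xf(L'+X)\}=E\{Qf'(L')\}+\kappa\,O(nE|X|^3).
\]
Therefore
\[
|E\{L_nf(L_n)-f'(L_n)\}|=\kappa\,O(E|Q-1|+E|X|+nE|X|^3)
=\kappa\,O(n^{-1/2}+\theta+\rho).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By (A-iii) and (A-v), $\varepsilon\to0$. Let $\phi(t)=E(e^{\mathrm itL_n})$. Lemma
\ref{lem:stein} with $f(x)=e^{\mathrm itx}$ gives
\[
|\phi'(t)+t\phi(t)|=(|t|+t^2)\,O(\varepsilon).
\]
So the derivative of $e^{t^2/2}\phi(t)$ tends to zero uniformly on bounded intervals. As
$\phi(0)=1$, we have $\phi(t)\to e^{-t^2/2}$ for every $t$, and hence
$L_n\Rightarrow N(0,1)$. By Lemma \ref{lem:red}, $\|Z_n-L_n\|_2\to0$ and
$\|L_n\|_2\to1$. Thus $Z_n\Rightarrow N(0,1)$ and $\Var(\hT)/\delta^2=E(Z_n^2)\to1$. It
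follows that $(\hT-\Delta)/\Var(\hT)^{1/2}=Z_n\{1+o(1)\}=Z_n+o_P(1)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
For $1$-Lipschitz $h$, the equation $f'(x)-xf(x)=h(x)-Eh(N)$ has a solution whose
derivative is bounded by $1$ and $2$-Lipschitz; see Chen et al.\
\cite[Lemma 2.4]{CGS}. Lemma \ref{lem:stein} then gives
$|Eh(L_n)-Eh(N)|=O(\varepsilon)$, and Lemma \ref{lem:red} gives
$E|Z_n-L_n|=O(\varepsilon)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cons}]
Lemma \ref{lem:red} shows that $E(Z_n^2)=O(1+n\rho)$. For $\Delta>0$, this reads
\[
E\{(\hT/\Delta-1)^2\}=O\{(n\rho)^{-2}+(n\rho)^{-1}\},
\]
which proves the second claim. Taking both blocks to be $\bx_{lj}$ makes $\rho=1$, so
the same bound gives $W_{ln}/\tr(\bSig_l^2)=1+o_P(1)$. This proves the first claim. The
third follows from the first and Theorem \ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:test}]
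It suffices to consider subsequences along which $\Delta/\delta=n\rho/\sqrt2$ converges
in $[0,\infty]$. If the limit $\tau$ is finite, then (A-v) holds, and Corollary
\ref{cor:cons} gives $\hT/\widehat\delta\Rightarrow N(\tau,1)$. If it is infinite, then
(A-iv) holds, and $\hT/\widehat\delta=(\Delta/\delta)\{1+o_P(1)\}$. In that case both
terms in the statement tend to $1$.
\end{proof}

\end{document}
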